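# Kernel-Based Reinforcement Learning Is Universally Consistent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ormoneit and Sen proved that kernel-based reinforcement learning is consistent for Lipschitz problems sampled independently and uniformly, provided the bandwidth $b$ and the sample size $m$ satisfy $b\to0$ and $mb^{2d+2}\to\infty$. We remove every continuity assumption on the problem. For any Borel decision process on $\mathbb R^d$ with bounded rewards and finitely many actions, the value estimate and the value of its greedy policy converge to the optimum in $L^1$, almost surely, whenever $b\to0$ and $mb^d\to\infty$. The data may come from any positive Harris chain, subject to an absolute continuity condition that no method can do without. For compactly supported kernels both bandwidth conditions are necessary. We also prove online consistency along every stationary exploring trajectory, with no mixing assumption. Finally, a kernel-based controller with vanishing exploration is asymptotically optimal in every decision process with uniformly dominated transitions.

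**Keywords:** Reinforcement Learning, Markov Decision Process, Kernel Smoothing, Universal Consistency, Dependent Data

## 1. Introduction

Local averaging is attractive in regression because it needs no knowledge of the target. Stone [22] showed that it can be consistent for every distribution of the data. The corresponding theorem for kernel smoothers is due to Devroye and Wagner [5] and Spiegelman and Sacks [21], and its almost sure form for bounded responses to Devroye and Krzyżak [4]. The bandwidth need only satisfy $b\to0$ and $mb^d\to\infty$. Ormoneit and Sen [19] used kernel smoothers to solve Markov Decision Processes (MDPs), but their consistency theorem asks for much more: Lipschitz action values, transition densities, independent uniform sampling, and $mb^{2d+2}\to\infty$. They left the relaxation of the sampling scheme open. We show that their algorithm is consistent for every measurable MDP under the bandwidth conditions of regression, from independent data or from one trajectory. This includes systems with impacts, switching or thresholds, whose value functions have jumps.

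Later work has mostly sharpened the guarantees for continuous models. Ormoneit and Glynn [18] treat average costs. Shah and Xie [20] and Zhao and Lai [25] analyze nearest-neighbor methods on one trajectory under Lipschitz and covering conditions, and the latter obtain the optimal uniform rate up to logarithms. Regret bounds for Lipschitz episodic problems appear in [6, 14]. Wang [23] proves almost sure convergence of a kernel method at a fixed bandwidth, for continuous dynamics and uniformly ergodic data. Kara, Saldi and Yüksel [11] need only weak continuity for quantized Q-learning, but let the sample size tend to infinity before refining the quantizer. Analyses of fitted value iteration use quantitative coverage conditions [10, 16]. Universal results are known for finite-horizon optimal stopping (Kohler and Walk [12]), supervised learning from dependent data (Hanneke [9], Dasgupta and So [2]), and contextual bandits [1]. In those problems the learner does not steer the state. We know of no earlier universal consistency theorem for the fixed point of the kernel-based Bellman equation.

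Sections 2 and 3 describe the model and the algorithm. Section 4 gives a general criterion for convergence of the fixed point. Section 5 contains the main theorem and shows that its hypotheses are needed. Section 6 treats online learning and control, and Section 7 concludes. Assumptions and proofs are in the Appendix.

## 2. Markov Decision Processes

The state space is $\mathbb R^d$, the action set is $\{1,\dots,M\}$, and the discount factor is $\alpha\in(0,1)$. Put $H=1/(1-\alpha)$. Action $a$ in state $x$ produces a reward $R\in[0,1]$ and a successor $Y$ with law $P_a(x,\cdot)$. We write $\bar P=M^{-1}\sum_aP_a$. For bounded Borel $J$, let
$$\Gamma_aJ(x)=E[R+\alpha J(Y)\mid x,a].$$
The optimal value function $J^*$ is the unique bounded Borel solution of $J=\max_a\Gamma_aJ$, and $Q^*(x,a)=\Gamma_aJ^*(x)$. Both take values in $[0,H]$. The value of a stationary policy $\pi$ is denoted by $J^\pi$.

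The data are transitions $(X_s,A_s,R_s,Y_s)$, $s=1,2,\dots$. The pair $(X_s,A_s)$ may depend on the past in any way, and $(R_s,Y_s)$ is then drawn from the MDP. The standing assumptions are listed in Appendix A.1.

## 3. Kernel-Based Reinforcement Learning

Let $\phi$ be a continuous mother kernel, for instance a Gaussian or a tent. From the first $m$ transitions and a bandwidth $b$, form the weights
$$w_s^{m,b}(x,a)=\frac{\mathbb 1(A_s=a)\,\phi((X_s-x)/b)}{\sum_{u\le m}\mathbb 1(A_u=a)\,\phi((X_u-x)/b)},\tag{1}$$
with $0/0=0$. The random operator of [19] is
$$\hat\Gamma_a^{m,b}J(x)=\sum_{s\le m}w_s^{m,b}(x,a)\,[R_s+\alpha J(Y_s)].\tag{2}$$
The weights are nonnegative and sum to at most one. Hence $\max_a\hat\Gamma_a^{m,b}$ is a contraction in the supremum norm [7, 19]. Let $\hat J_{m,b}$ be its fixed point and $\hat Q_{m,b}(x,a)=\hat\Gamma_a^{m,b}\hat J_{m,b}(x)$. We study the error
$$e_{m,b}(x)=\max_a|\hat Q_{m,b}(x,a)-Q^*(x,a)|\in[0,H].$$

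## 4. Approximate Dynamic Programming

When $Q^*$ is discontinuous, the error of one application of (2) is small only on average, and (2) need not be a contraction in an average norm. Moreover, (2) evaluates its argument at the points $Y_s$, so an error that is small on average over the state space could be large at every point that matters. We therefore track the error on the observed successors themselves.

Let $\mathcal C_h$ be the partition of $\mathbb R^d$ into cells $h(k+[0,1)^d)$, $k\in\mathbb Z^d$. The mesh $h$ is always an integer power of two. Let $U_L=[-L,L)^d$ for integers $L\ge1$, and define
$$N_n^a(B)=\#\{s\le n:X_s\in B,\ A_s=a\},\qquad N_n(B)=\sum_aN_n^a(B).$$
The noise terms and their largest partial sums in a cell are
$$\xi_s=R_s+\alpha J^*(Y_s)-Q^*(X_s,A_s),\qquad S_m(C)=\sum_a\max_{l\le m}\Big|\sum_{s\le l}\mathbb 1(X_s\in C,A_s=a)\,\xi_s\Big|.$$
Our first step shows that the noise averages out for any sampling rule, without a logarithmic loss in the number of cells.

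LEMMA 1 *With probability one, for every $L$ and along every sequence of pairs $(m,h)$ with $h\le1$ and $mh^d\to\infty$,*
$$\frac1m\sum_{C\in\mathcal C_h,\ C\subset U_L}S_m(C)\to0 .$$

To treat batch and online learning together, consider stages $T=1,2,\dots$. Stage $T$ has a sample size $m_T$, a mesh $h_T$ and a finite set $\mathcal B_T$ of bandwidths, all possibly random. Throughout this section we assume that, for a constant $\Lambda$ and almost surely,
$$\mathcal B_T\subset[h_T,\Lambda h_T],\qquad h_T\to0,\qquad m_Th_T^d\to\infty.\tag{3}$$
A *query* $(x,n)$, with $0\le n\le m_T$, asks for the estimate at $x$ after at least $n$ observations. Its error is
$$\mathcal E_T(x,n)=\max\{e_{l,b}(x):n\le l\le m_T,\ b\in\mathcal B_T\}.$$
Maxima over $l$ and $b$ will always have these ranges. Let $\rho_T$ be a random probability measure on queries, and write $\rho_T(B)$ for the mass of queries with $x\in B$. The design measure and the measure of successor queries are
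$$\lambda_T=\frac1{m_T}\sum_{s\le m_T}\delta_{X_s},\qquad\sigma_T=\frac1{m_T}\sum_{s\le m_T}\delta_{(Y_s,s)}.$$

We need two properties. A sequence of measures $(\rho_T)$ is *regular* if
$$\lim_{i\to\infty}E\Big[\limsup_{T\to\infty}\rho_T(B_i)\Big]=0\quad\text{for all Borel sets }B_i\downarrow\emptyset.\tag{4}$$
For empirical measures this is Condition 1 of Hanneke [9]. Next, let $C_T(x)$ be the cell of $\mathcal C_{h_T}$ containing $x$, and put
$$G_{T,D}=\Big\{(x,n):\ D\min_aN_n^a(C_T(x))\ge m_T\,\rho_T(C_T(x))\Big\}.$$
The sequence $(\rho_T)$ is *covered* if $\lim_{D\to\infty}\limsup_T\rho_T(G_{T,D}^c)=0$ almost surely. In words, most queries fall in cells whose share of the data is not much smaller than their share of the queries.

For nonnegative numbers $f=(f_s)_{s\le m_T}$, let
$$W_Tf(x,n)=\max_{l,b,a}\sum_{s\le l}w_s^{l,b}(x,a)f_s .$$
The next lemma is a pathwise form of the covering argument of [4, 5]. It holds for every realization, so $f$ may depend on the whole sample.

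LEMMA 2 *There is a constant $\kappa$, depending only on $\phi$, $d$ and $\Lambda$, such that for all $\rho_T$, $D$ and $f\ge0$,*
$$\int_{G_{T,D}}W_Tf\,d\rho_T\le\frac{\kappa D}{m_T}\sum_{s\le m_T}f_s.$$

Together the two lemmata control a single application of the random operator. Its error is
$$\Delta_T(x,n)=\max_{l,b,a}|\hat\Gamma_a^{l,b}J^*(x)-Q^*(x,a)|.$$

LEMMA 3 *If $(\lambda_T)$ is regular and $(\rho_T)$ is regular and covered, then $\int\Delta_T\,d\rho_T\to0$ almost surely.*

The factor $\kappa D$ may be far larger than $1/\alpha$. This does no harm, because we use Lemma 2 for a fixed number of steps and let the discount factor dispose of the rest.

THEOREM 1 *Suppose that $(\lambda_T)$ is regular and that $(\sigma_T)$ is regular and covered. Then $\int\mathcal E_T\,d\rho_T\to0$ almost surely for every regular and covered $(\rho_T)$.*

## 5. Consistency and Bandwidth Selection

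In this section $(X_s,A_s)$ is a positive Harris recurrent Markov chain with invariant probability $\mu$. It may be periodic, start anywhere, and mix arbitrarily slowly. Put
$$\mu_a(B)=\mu(B\times\{a\}),\qquad\nu(B)=\sum_a\int P_a(x,B)\,\mu_a(dx).$$
Thus $\nu$ is the long-run law of the successors. Our only coverage requirement is
$$\nu\ll\mu_a\quad\text{for every }a.\tag{5}$$
The density ratios need not be bounded. Three cases deserve mention.

- Independent sampling from any $\mu$ is a positive Harris chain.
- The scheme of [19], which we call *uniform sampling*, takes independent transitions with $X_s$ uniform on $[0,1]^d$ and the actions in rotation. For an MDP on the cube, (5) holds whenever transition densities exist.
- Suppose the data are one positive Harris trajectory of a stationary policy with $\pi(a|x)>0$. Then $\mu_a(dx)=\pi(a|x)\nu(dx)$, so (5) is automatic.

To apply Theorem 1 we need cell frequencies to converge on grids almost as fine as the sample. Let $\nu_n$ be the empirical measure of $Y_1,\dots,Y_n$.

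LEMMA 4 *For each Borel set $B$, almost surely $N_n^a(B)/n\to\mu_a(B)$ and $\nu_n(B)\to\nu(B)$. Moreover, with probability one, along every sequence $(n,h)$ with $h\le1$ and $nh^d\to\infty$, these limits are uniform over all unions $B$ of cells of $\mathcal C_h$.*

We can now state the main result.

THEOREM 2 *Assume (5), and let $\rho$ be a probability measure with $\rho\ll\mu_a$ for every $a$. Let $b_m$ be bandwidths, possibly chosen from the data, such that almost surely*
$$b_m\to0\quad\text{and}\quad mb_m^d\to\infty.\tag{6}$$
*Let $\hat\pi_m$ be a Borel greedy policy for $\hat Q_{m,b_m}$. Then, almost surely,*
$$\int e_{m,b_m}\,d\rho\to0\qquad\text{and}\qquad\int(J^*-J^{\hat\pi_m})\,d\rho\to0 .$$

The integrands are bounded, so convergence holds in every $L^p(\rho)$ with $p<\infty$. The theorem also holds for a finite horizon, as explained after its proof. For $b_m=m^{-c}$ it enlarges the range $0<c<1/(2d+2)$ of [19] to $0<c<1/d$.

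The next result shows that (6) cannot be weakened, that (5) cannot be dropped by any method, and that Harris recurrence cannot be replaced by ergodicity.

THEOREM 3 *In (a) and (c), let $\phi$ have compact support and let $b_m$ be deterministic.*

*(a) There is an MDP on $[0,1]^d$, with a Lipschitz reward function and bounded transition densities, for which under uniform sampling $\int_{[0,1]^d}e_{m,b_m}\,dx\to0$ in probability only if (6) holds. In this MDP, $\sup_{[0,1]^d}e_{m,b}\ge H/4$ for all $m$ and $b$.*

*(b) Suppose the transitions are sampled independently and all $\mu_a$ are equivalent. For any transition law that violates (5), there are two reward functions that give the same law of the data, but whose value functions differ on a set of positive $\mu_a$-measure.*

*(c) Let $d=1$. For every sequence $b_m\to0$ there is a one-action MDP with a stationary ergodic trajectory, uniform on $[0,1)$, for which $\int_0^1e_{m,b_m}\,dx\ge H/2$ infinitely often.*

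Part (c) is an elementary relative of the negative results for regression from ergodic data [17]. Part (a) also shows that the assumptions listed in [19] do not by themselves give uniform convergence. The proof there uses in addition that $\Gamma_aJ^*$ is Lipschitz. When $Q^*$ is continuous, a routine variant of our argument recovers the uniform conclusion under a weaker bandwidth condition.

THEOREM 4 *Consider an MDP on $[0,1]^d$ with continuous $Q^*$, under uniform sampling. If $b_m$ is deterministic, $b_m\to0$ and $mb_m^d/\log m\to\infty$, then $\sup_{[0,1]^d}e_{m,b_m}\to0$ almost surely.*

## 6. Learning and Control Along One Trajectory

The failure in Theorem 3(c) occurs in regions that the trajectory has not yet reached. An online agent needs accuracy only at its current state, and for that purpose Harris recurrence is unnecessary.

Let $x_1,a_1,r_1,x_2,\dots$ be a trajectory without resets. Together with $a_t$, the agent chooses $I_t\in\{0,1\}$, and it adds the resulting transition to its data if $I_t=1$. Put $m_t=I_1+\dots+I_t$. At time $t$ the agent uses $\hat Q_{m_{t-1},b_t}$. We call deterministic bandwidths *steady* if $\sup\{b_s/b_t:t/2\le s\le2t\}<\infty$. Every power of $t$ is steady.

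THEOREM 5 *Let $I_t\equiv1$. Let the actions follow any history-dependent policy that gives each action probability at least $p>0$, and suppose that the empirical measures of $x_1,\dots,x_T$ are regular. If the bandwidths are steady and satisfy (6), then almost surely*
$$\frac1T\sum_{t\le T}e_{t-1,b_t}(x_t)\to0 .$$

By Birkhoff's theorem every stationary state sequence is regular, since the expectation in (4) equals $P(x_1\in B_i)$. Theorem 5 thus covers non-ergodic trajectories and deterministic systems, including the one in Theorem 3(c).

Regularity can also follow from the MDP alone. Adapting the notion of uniform domination in [2], we call the MDP *dominated* if, for some $\ell\ge1$,
$$\sup_x\bar P^\ell(x,B_i)\to0\quad\text{for all Borel sets }B_i\downarrow\emptyset.\tag{7}$$
Every MDP on $[0,1]^d$ with bounded transition densities is dominated. The condition does not require states to communicate. Under (7) the trajectory of every policy is regular, as shown in the proof of Theorem 6. Theorem 5 therefore applies to an agent that is $\varepsilon$-greedy with respect to its own estimate.

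To act optimally in the limit, the agent must explore less and less. Isolated random actions may lead to states where it collects few data, so we explore in bursts. This device and the optimality criterion below follow Lattimore and Hutter [13].

Fix $\gamma\in(0,1)$ and put $I_0=0$. Draw in advance a Markov chain $(I_t)$ with
$$P(I_t=1\mid I_{t-1}=1)=\tfrac12,\qquad P(I_t=1\mid I_{t-1}=0)=\tfrac12t^{-\gamma}.$$
If $I_t=1$, the agent takes a uniformly random action and stores the transition. Otherwise it takes an action maximizing $\hat Q_{m_{t-1},b_t}(x_t,\cdot)$.

THEOREM 6 *Let the bandwidths be steady, with $b_t\to0$ and $t^{1-\gamma}b_t^d\to\infty$. In every dominated MDP and from every initial state, this agent satisfies, almost surely,*
$$\frac1T\sum_{t\le T}\big[J^*(x_t)-Q^*(x_t,a_t)\big]\to0\qquad\text{and}\qquad\frac1T\sum_{t\le T}\Big[J^*(x_t)-\sum_{i\ge0}\alpha^ir_{t+i}\Big]\to0 .$$

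The mere existence of transition densities would not suffice for any agent. Let $B_i=(2^{-i},2^{1-i}]$ and $x_1=1$. From $B_i$, let both of two actions lead to a uniform point of $B_{i+1}$, with reward $\mathbb 1(a=c_i)$. If the labels $c_i$ are independent and fair, the gaps $J^*(x_t)-Q^*(x_t,a_t)=\mathbb 1(a_t\ne c_t)$ are independent fair bits. By Fubini's theorem, some fixed choice of labels makes their average tend to $1/2$ almost surely.

## 7. Conclusions

Kernel-based reinforcement learning shares the universal consistency of kernel regression, under the same bandwidth conditions. It needs no continuity of the model, no bound on a density ratio, and no mixing rate. A single criterion, coverage of the observed successors, accounts for the batch, online and closed-loop results.

No convergence rate is possible at this level of generality, since none exists for regression [8, Chapter 3]. Our proofs do use bounded rewards, finitely many actions and a continuous kernel. The agent of Theorem 6 learns only from its exploratory steps, and we do not know whether it can safely pool all of its data.

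## Appendix

### A.1. Assumptions

1. *The law of $(R,Y)\in[0,1]\times\mathbb R^d$ given $(x,a)$ is a Borel kernel.* A model on a Borel subset of $\mathbb R^d$ is extended by letting all outside states behave like one fixed inside state.

2. *There is a filtration $(\mathcal F_s)$ such that $(X_s,A_s)$ is $\mathcal F_s$-measurable, $(R_s,Y_s)$ is $\mathcal F_{s+1}$-measurable, and the law of $(R_s,Y_s)$ given $\mathcal F_s$ is that of the MDP at $(X_s,A_s)$.*

3. *The kernel $\phi:\mathbb R^d\to[0,\infty)$ is continuous, $\phi(0)>0$, and $\phi(u)=O(\|u\|^{-d-1})$ as $\|u\|\to\infty$.*

Multiplying $\phi$ by a constant does not change (1), and dilating it only rescales the bandwidths. We may therefore assume that $\phi\ge1$ on $[-1,1]^d$.

### A.2. Proofs of Theorems and Lemmata

We often use the Azuma–Hoeffding inequality: a sum of $n$ martingale differences bounded in absolute value by $c$ exceeds $\varepsilon n$ with probability at most $\exp(-\varepsilon^2n/(2c^2))$. In particular, averages of bounded martingale differences tend to zero almost surely. We also note that every regular sequence satisfies
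$$\lim_{L\to\infty}\limsup_T\rho_T(U_L^c)=0\quad\text{almost surely.}\tag{A.1}$$

**Proof of Lemma 1:** Fix $L$, $\varepsilon>0$, $m$ and $h\le1$. There are $N=M(2L/h)^d$ pairs $(C,a)$ with $C\subset U_L$. Assign to each pair a sign and an integer $v_{C,a}\ge0$, with $\sum v_{C,a}\le m$. Let $\theta_s$ be the sign of $(C,a)$ if $s$ is one of the first $v_{C,a}$ indices with $X_s\in C$ and $A_s=a$. Otherwise let $\theta_s=0$.

Each $\theta_s$ is $\mathcal F_s$-measurable, so the $\theta_s\xi_s$ are martingale differences bounded by $H$. The maximum of $\sum_{s\le m}\theta_s\xi_s$ over all assignments equals $\sum_{C\subset U_L}S_m(C)$. If $N\le\eta m$ with $\eta\le1$, the number of assignments is
$$2^N\binom{m+N}{N}\le(4em/N)^N\le(4e/\eta)^{\eta m}.$$
For $\eta$ small enough, depending only on $\varepsilon$ and $H$, a union bound gives
$$P\Big(\sum_{C\subset U_L}S_m(C)>\varepsilon m\Big)\le\exp\big(-\varepsilon^2m/(4H^2)\big).$$
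At most $m$ meshes $h\le1$ satisfy $N\le\eta m$. By the Borel–Cantelli lemma, almost surely the sum is at most $\varepsilon m$ for all large $m$ and all these meshes. Intersect these events over all $L$ and rational $\varepsilon$. ■

**Proof of Lemma 2:** Write $m=m_T$ and $h=h_T$. For $k\in\mathbb Z^d$, let
$$O_k=\{v/c:\ v\in k+[-1,1]^d,\ 1\le c\le\Lambda\},\qquad\kappa_k=\max_{O_k}\phi,\qquad\kappa=\sum_k\kappa_k.$$
Assumption 3 gives $\kappa<\infty$.

Let $x$ lie in the closure of a cell $C$, and let $b\in\mathcal B_T$. If $x'\in C+hk$, then $(x'-x)/b\in O_k$. Since $O_0=[-1,1]^d$, the denominator of $w_s^{l,b}(x,a)$ is at least $N_n^a(C)$ for all $l\ge n$.

Cells of zero $\rho_T$-mass can be ignored. By the definition of $G_{T,D}$, every function $\Phi\ge0$ on cells satisfies
$$\int_{G_{T,D}}\frac{\Phi(C_T(x))}{\min_aN_n^a(C_T(x))}\,d\rho_T\le\frac Dm\sum_C\Phi(C).\tag{A.2}$$
The numerator of $\sum_sw_s^{l,b}(x,a)f_s$ is at most
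$$\Phi(C)=\sum_k\kappa_k\sum_{s\le m:\,X_s\in C+hk}f_s,$$
and $\sum_C\Phi(C)=\kappa\sum_sf_s$. ■

**Proof of Lemma 3:** We first approximate $Q^*$ by continuous functions, in the spirit of [9, 22]. On bounded Borel functions define the seminorm
$$\|f\|_*=E\Big[\limsup_T\int|f|\,d(\lambda_T+\rho_T)\Big].$$
If $f_i\to f$ pointwise and boundedly, then $\|f_i-f\|_*\to0$. This follows from (4) applied to $B_i=\{\sup_{j\ge i}|f_j-f|>\varepsilon\}$. Hence the functions that can be approximated in $\|\cdot\|_*$ by compactly supported continuous functions form a class closed under bounded pointwise limits. By the monotone class theorem, this class contains all bounded Borel functions.

For compactly supported continuous $g_1,\dots,g_M$, put $\psi=\sum_a|Q^*(\cdot,a)-g_a|$. Choose a sequence of such tuples whose errors $\psi_i$ satisfy $\|\psi_i\|_*\le2^{-i}$. Then
$$\lim_{i\to\infty}\limsup_T\int\psi_i\,d(\lambda_T+\rho_T)=0\quad\text{almost surely.}\tag{A.3}$$

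Fix one tuple and $D$, and write $m=m_T$, $h=h_T$ and $w_s=w_s^{l,b}(x,a)$. The weights sum to one $\rho_T$-almost everywhere on $G_{T,D}$. There,
$$\Delta_T\le\max_{l,b,a}\Big|\sum_sw_s\xi_s\Big|+\max_{l,b,a}\sum_sw_s|g_a(X_s)-g_a(x)|+W_T\big[(\psi(X_s))_s\big]+\psi(x).\tag{A.4}$$

*(i) The noise term.* For an integer $j\ge0$, let
$$\omega_k(j)=\max\{|\phi(u)-\phi(u')|:u,u'\in O_k,\ \|u-u'\|_\infty\le2^{-j}\}\le\kappa_k.$$
By dominated convergence, $\omega(j)=\sum_k\omega_k(j)\to0$ as $j\to\infty$. Split each cell into subcells $C'$ of side $2^{-j}h$. In the argument of $\phi$, replace each $X_s$ by the lower corner of its subcell. This shows that, for $x$ in the closure of $C$, the numerator of $|\sum_sw_s\xi_s|$ is at most
$$\sum_k\Big[\kappa_k\sum_{C'\subset C+hk}S_m(C')+H\omega_k(j)\,N_m(C+hk)\Big].\tag{A.5}$$
By (A.2), the first term of (A.4) has integral over $G_{T,D}$ at most
$$\frac{\kappa D}{m}\sum_{C'}S_m(C')+DH\omega(j).$$
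The first summand tends to zero almost surely. Indeed, Lemma 1 handles the subcells in $U_L$, while (A.1) for $\lambda_T$ and the bound $S_m(C')\le HN_m(C')$ handle the others. Since $j$ is arbitrary, the integral tends to zero.

*(ii) The smoothing term.* Let $\varpi$ be a common bounded modulus of continuity of the $g_a$ in the maximum norm. The numerator of the second term of (A.4) is at most
$$\sum_k\kappa_k\,\varpi\big((\|k\|_\infty+1)h\big)\,N_m(C+hk).\tag{A.6}$$
By (A.2), its integral over $G_{T,D}$ is at most $D\sum_k\kappa_k\varpi((\|k\|_\infty+1)h)$. This tends to zero by dominated convergence.

Finally, apply Lemma 2 to the third term of (A.4), and use $\Delta_T\le H$ outside $G_{T,D}$. Almost surely,
$$\limsup_T\int\Delta_T\,d\rho_T\le H\limsup_T\rho_T(G_{T,D}^c)+(\kappa D+1)\limsup_T\int\psi\,d(\lambda_T+\rho_T).$$
Take $\psi=\psi_i$ and let $i\to\infty$, using (A.3). Then let $D\to\infty$ through the integers. ■

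**Proof of Theorem 1:** For a function $F\ge0$ on queries, put $V_TF=W_T[(F(Y_s,s))_s]$. The operator $V_T$ is monotone, subadditive and positively homogeneous, and it preserves the bound $F\le H$.

For $s\le l\le m_T$ and $b\in\mathcal B_T$ we have $|\hat J_{l,b}(Y_s)-J^*(Y_s)|\le\mathcal E_T(Y_s,s)$. Hence (2) gives
$$\mathcal E_T\le\Delta_T+\alpha V_T\mathcal E_T.\tag{A.7}$$
Iterating, for every integer $j\ge1$,
$$\mathcal E_T\le\sum_{i<j}\alpha^iV_T^i\Delta_T+\alpha^jH.\tag{A.8}$$
For $0\le F_T\le H$, Lemma 2 yields
$$\int V_TF_T\,d\rho_T\le H\rho_T(G_{T,D}^c)+\kappa D\int F_T\,d\sigma_T.$$
So $\int F_T\,d\sigma_T\to0$ implies $\int V_TF_T\,d\rho_T\to0$ for any covered $(\rho_T)$, including $(\sigma_T)$ itself.

By Lemma 3, the integrals of $\Delta_T$ under $\sigma_T$ and $\rho_T$ tend to zero. By induction the same holds for $V_T^i\Delta_T$, for each fixed $i$. Now (A.8) gives $\limsup_T\int\mathcal E_T\,d\rho_T\le\alpha^jH$ for every $j$. ■

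**Proof of Lemma 4:** Let $Z_s=(X_s,A_s)$ have transition kernel $\Pi$, and put $\Pi_\ell=\ell^{-1}\sum_{i=1}^\ell\Pi^i$. We use two standard properties of positive Harris chains [15, Theorems 13.3.4 and 17.1.7]:

- For every state $z$ of the chain, $d_\ell(z)=\sup_B|\Pi_\ell(z,B)-\mu(B)|\to0$ as $\ell\to\infty$.
- From any initial law, time averages of a bounded measurable function converge almost surely to its $\mu$-integral.

Given $\varepsilon>0$, choose $\ell$ with $\int d_\ell\,d\mu<\varepsilon$. For a Borel function $f(z,y)$ with values in $[0,1]$, let
$$\bar f(x,a)=\int f((x,a),y)\,P_a(x,dy),\qquad u=\sum_{i=0}^{\ell-1}(1-i/\ell)\,\Pi^i\bar f.$$
Then $0\le u\le\ell$ and $u-\Pi u=\bar f-\Pi_\ell\bar f$. Consequently
$$\begin{aligned}\sum_{s\le n}[f(Z_s,Y_s)-\mu\bar f]={}&\sum_{s\le n}[f(Z_s,Y_s)-\bar f(Z_s)]+\sum_{s\le n}[u(Z_{s+1})-\Pi u(Z_s)]\\&+u(Z_1)-u(Z_{n+1})+\sum_{s\le n}[\Pi_\ell\bar f(Z_s)-\mu\bar f].\end{aligned}$$
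The second line is at most $\ell+\sum_sd_\ell(Z_s)$ in absolute value. This bound does not depend on $f$ and is eventually below $\varepsilon n$. The two sums on the right of the first line are martingales. Each exceeds $\varepsilon n$ in absolute value with probability at most $2\exp(-\varepsilon^2n/(2\ell^2))$. Taking a single indicator $f$ proves the first assertion.

For the second we use the union bound familiar from histogram estimation [3]. Let $\eta=\varepsilon^2/(4\ell^2)$. Consider the indicators of $\{X_s\in B,A_s=a\}$ and of $\{Y_s\in B\}$, where $B\subset U_L$ is a union of cells of a mesh $h\le1$ with $(2L/h)^d\le\eta n$. The grids are nested, so there are at most $(M+1)2^{\eta n}$ such indicators. By Borel–Cantelli, almost surely all their averages are eventually within $3\varepsilon$ of their limits.

Since $\varepsilon$ is arbitrary, this proves uniformity over unions of cells in $U_L$. The frequencies of $U_L^c$ converge to limits that vanish as $L\to\infty$, which completes the proof. ■

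**Proof of Theorem 2:** Take $m_T=T$, $\mathcal B_T=\{b_T\}$ and $\Lambda=2$, and let $h_T$ be the largest power of two not exceeding $b_T$. Then (3) holds. By Lemma 4, $(\lambda_T)$ and $(\sigma_T)$ are regular. Clearly so is $(\rho\otimes\delta_T)$.

To check coverage, let $(\rho_T,\rho')$ stand for either $(\rho\otimes\delta_T,\rho)$ or $(\sigma_T,\nu)$. In both cases $\rho'\ll\mu_a$ for all $a$. Also $\rho_T(B)-\rho'(B)\to0$ uniformly over unions of cells of $\mathcal C_{h_T}$.

Fix $\eta\in(0,1)$ and let $n_T=\lceil\eta T\rceil$. Queries with $n<n_T$ have $\rho_T$-mass at most $\eta$. By absolute continuity we can choose $D$ so large that, for all $a$ and Borel $B$,
$$\mu_a(B)\le2/(D\eta)\quad\text{implies}\quad\rho'(B)\le\eta.$$
Let $B_{T,a}$ be the union of the cells $C$ with $DN_{n_T}^a(C)<T\rho_T(C)$. Summing over these cells gives $N_{n_T}^a(B_{T,a})/n_T\le1/(D\eta)$. Since $n_Th_T^d\to\infty$, Lemma 4 gives $\mu_a(B_{T,a})\le2/(D\eta)$ for large $T$. Hence $\limsup_T\rho_T(B_{T,a})\le\eta$.

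Every query outside $G_{T,D}$ with $n\ge n_T$ has its state in some $B_{T,a}$. Thus $\limsup_T\rho_T(G_{T,D}^c)\le(M+1)\eta$, and both sequences are covered. Theorem 1 gives the first assertion.

For the second, write $\pi=\hat\pi_m$, let $P_\pi$ be its transition kernel, and put $g(x)=J^*(x)-Q^*(x,\pi(x))$. Then $0\le g\le\min(H,2e_{m,b_m})$. Iterating $J^*-J^\pi=g+\alpha P_\pi(J^*-J^\pi)$ and using $P_\pi\le M\bar P$, we get
$$0\le\int(J^*-J^\pi)\,d\rho\le\sum_{i\ge0}\alpha^i\min\Big\{H,\ 2M^i\int e_{m,b_m}\,d(\rho\bar P^i)\Big\}.$$
If $\rho'\ll\mu_a$ for all $a$, then $\rho'\bar P\ll\nu$. By (5) and induction, the first assertion applies to each $\rho\bar P^i$. Every term of the series therefore tends to zero almost surely, and dominated convergence finishes the proof. ■

For a finite horizon with a known bounded Borel terminal reward, $\alpha=1$ is also allowed. Take $H$ to be a bound on the values. Lemmata 1 and 3 use only that $J^*$ is bounded and Borel, so they apply to the value function of each period. Inequality (A.7) then links consecutive periods, and both the induction and the series for the policy loss are finite.

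**Proof of Theorem 3:** In (a) and (c), let $\phi$ vanish outside $[-\varrho,\varrho]^d$.

(a) Use one action. Split the cube into two halves according to whether the first coordinate is below $1/2$. The successor is uniform on the current half, and the reward is its first coordinate. Then $J^*$ equals $H/4$ on one half and $3H/4$ on the other. At the center of the cube, either the denominator of (1) vanishes and $\hat J_{m,b}=0$, or $\hat J_{m,b}$ is continuous. In both cases the uniform error is at least $H/4$.

Suppose that $mb_m^d\le c$ along a subsequence. At each $x$, the denominator vanishes with probability at least $(1-(2\varrho b_m)^d)^m$ for large $m$. This stays bounded away from zero. So does $E\int e_{m,b_m}dx$, which rules out convergence in probability because the error is bounded.

Suppose instead that $b_m\ge b_0>0$ along a subsequence. By the strong law on a fixed grid of mesh at most $\min(b_0,1)$, the denominators are eventually at least $cm$ on the whole cube, for some $c>0$. The kernel is uniformly continuous and the targets in (2) lie in $[0,H]$. Hence the functions $\hat J_{m,b_m}$ are eventually equicontinuous. By the Arzelà–Ascoli theorem, any $L^1$ limit point agrees almost everywhere with a continuous function, and $J^*$ does not. So no further subsequence converges almost surely to $J^*$, and convergence in probability fails.

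(b) Choose $B$ with $\mu_a(B)=0$ for all $a$ and $\nu(B)>0$. The rewards $R=0$ and $R=\mathbb 1(x\in B)$ give almost surely the same data. The first has $J^*=0$. The second has $J^*(x)\ge\alpha\max_aP_a(x,B)$, which is positive on a set of positive measure because $\nu(B)>0$.

(c) Use reward $1$, the map $x\mapsto x+\theta\bmod1$, and a uniform initial state. Then $J^*=H$, and the trajectory is stationary and ergodic for irrational $\theta$.

Suppose that $4q\varrho b_m\le1/2$ and $|\theta-i/q|<\varrho b_m/m$ for some integers $i$ and $q\ge1$. The first $m$ states then lie within circular distance $\varrho b_m$ of $q$ points. So $\hat J_{m,b_m}=0$ outside a set of measure at most $1/2$.

For each $m_0$, the set of $\theta$ satisfying these two conditions for some $m\ge m_0$ is open and contains every rational. By Baire's theorem, some irrational $\theta$ lies in all these sets. ■

**Proof of Theorem 4:** Use the stages from the proof of Theorem 2, write $h=h_m$, and fix $j$. For large $m$ there are at most $m$ cells, and at most $m$ subcells of side $2^{-j}h$, in $[0,1)^d$. By Chernoff's bound and Borel–Cantelli, eventually every such cell satisfies
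$$mh^d/(2M)\le N_m^a(C)\le2mh^d/M.$$
Given the design, the $\xi_s$ are independent. Hoeffding's inequality and a union bound over subcells and partial sums give, almost surely,
$$\max_{C'}S_m(C')=O\big(\sqrt{mh^d\log m}\big)=o(mh^d).$$
Let $g_a$ be compactly supported continuous extensions of $Q^*(\cdot,a)$ from the cube. The last two terms of (A.4) then vanish on the cube. Every point of the cube lies in the closure of one of these cells. Dividing (A.5) and (A.6) by $mh^d/(2M)$ gives
$$\sup_{x\in[0,1]^d}\Delta_m(x,m)\le4MH\omega(j)+o(1).$$
Let $j\to\infty$. Since all $Y_s$ lie in the cube, the contraction property gives $\sup e_{m,b_m}\le H\sup\Delta_m(\cdot,m)\to0$. ■

For the last two theorems, let $\mathcal H_t$ be the history up to and including $x_t$, before $(a_t,I_t)$ is revealed. The following lemma says that an exploring agent cannot often visit cells in which it lacks data.

LEMMA 5 (QUOTA LEMMA) *Fix an action $a$, a time $T$, and $N$ disjoint cells. Let $F_t\in\mathcal H_t$, $t\le T+1$, be events on which $P(a_t=a,I_t=1\mid\mathcal H_t)\ge p$. For integer quotas $v_C\ge0$, let $K(v)$ count the times $t\le T+1$ at which $F_t$ occurs and $x_t$ lies in one of the cells $C$ with $N_{m_{t-1}}^a(C)<v_C$. Then, for every integer $k\ge0$ and every $u>0$,*
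$$P\Big(\max_{\sum_Cv_C\le k}K(v)\ge u\Big)\le2^{2k+N}e^{-pu/2}.$$

**Proof:** Fix $v$. Let $\chi_t$ indicate that time $t$ is counted, and put $\zeta_t=\chi_t\mathbb 1(a_t=a,I_t=1)$. The variable $\chi_t$ is $\mathcal H_t$-measurable, and
$$E[2^{-\zeta_t}\mid\mathcal H_t]\le1-p\chi_t/2\le e^{-p\chi_t/2}.$$
Hence $E[2^{-\sum_t\zeta_t}e^{pK(v)/2}]\le1$. Each time with $\zeta_t=1$ raises a count that was below its quota, so $\sum_t\zeta_t\le k$. Markov's inequality gives $P(K(v)\ge u)\le2^ke^{-pu/2}$. There are $\binom{k+N}{N}\le2^{k+N}$ choices of $v$. ■

**Proof of Theorem 5:** We prove a statement that also serves for Theorem 6. Put
$$\rho_T=\frac1T\sum_{t\le T}\delta_{(x_t,m_{t-1})}.$$
Let $p_t$ be deterministic and nonincreasing, and let $\tau_T=Tp_T$. Suppose that, for positive constants $q,c_1,c_2$, the following hold.

1. For each $a$, $P(a_t=a,I_t=1\mid\mathcal H_t)$ is at least $p_t$, and it is at least $q$ when $I_{t-1}=1$.
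2. Almost surely, $c_1\tau_T\le m_T\le c_2\tau_T$ for all large $T$.
3. The bandwidths are steady, $b_T\to0$, $\tau_Tb_T^d\to\infty$, and $\tau_T/\log T\to\infty$.
4. The sequences $(\lambda_T)$, $(\sigma_T)$ and $(\rho_T)$ are regular.

We claim that
$$\frac1T\sum_{t\le T}e_{m_{t-1},b_t}(x_t)\to0\quad\text{almost surely.}\tag{A.9}$$
Theorem 5 is the case $p_t=q=p$ and $m_T=T$.

The time of the $s$-th stored transition is a stopping time for the filtration $\sigma(\mathcal H_t,a_t,I_t)$. The stored data therefore satisfy Assumption 2 with the stopped $\sigma$-fields. Let $\mathcal B_T=\{b_t:T/2<t\le T\}$, and let $h_T$ be the largest power of two not exceeding $\min\mathcal B_T$. Conditions 2 and 3 give (3).

We show that $(\rho_T)$ and $(\sigma_T)$ are covered. Let $\rho'_T$ be either of them. It is uniform on the queries $(x_t,m_{t-1})$, counted with multiplicity, at those times $t\le T+1$ when an event $F_t$ occurs. Fix $\varepsilon>0$. We apply Lemma 5 with the following choices:

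- For $\rho_T$, take $F_t=\{t\le T\}$, $p=p_T$ and $u=\varepsilon T$.
- For $\sigma_T$, take $F_t=\{t\ge2,\ I_{t-1}=1\}$, $p=q$ and $u=\varepsilon c_1\tau_T$.

In both cases $pu/2=c\tau_T$ for a constant $c>0$, and $u$ queries eventually carry mass at most $\varepsilon$.

Choose $D\ge4c_2/c$. Take the $N=(2L/h_T)^d=o(\tau_T)$ cells in $U_L$, and let $k=\lceil c_2\tau_T/D\rceil+N$. The probability in Lemma 5 is then at most $\exp(-c\tau_T/2+o(\tau_T))$, which is summable. So almost surely, for all large $T$ and all actions, $K(v)<u$ for every quota vector with sum at most $k$.

For large $T$ this includes the random quotas $v_C=\lceil m_T\rho'_T(C)/D\rceil$. With these quotas, every query that has its state in $U_L$ and lies outside the set $G_{T,D}$ of $\rho'_T$ is counted for some action. Therefore
$$\limsup_T\rho'_T(G_{T,D}^c)\le M\varepsilon+\limsup_T\rho'_T(U_L^c).$$
The constant $D$ does not depend on $L$. Letting $L\to\infty$ and using (A.1) proves coverage.

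Theorem 1 now gives
$$\theta(T):=\frac1T\sum_{T/2<t\le T}e_{m_{t-1},b_t}(x_t)\le\int\mathcal E_T\,d\rho_T\to0 .$$
With $\theta(0)=0$, the average in (A.9) is at most $\sum_{i\ge0}2^{-i}\theta(\lfloor2^{-i}T\rfloor)$. This tends to zero by dominated convergence. ■

**Proof of Theorem 6:** We verify conditions 1–4 of the preceding proof with $p_t=t^{-\gamma}/(2M)$ and $q=1/(2M)$. Conditions 1 and 3 are immediate.

For condition 2 we use Lévy's extension of the Borel–Cantelli lemmata [24, Theorem 12.15]. It states that a sum of adapted indicators is almost surely asymptotic to the sum of their conditional probabilities, when the latter diverges. For $m_T$, that sum lies between $\frac12\sum_{t\le T}t^{-\gamma}$ and $\frac12\sum_{t\le T}t^{-\gamma}+\frac12m_T$. Hence all limit points of $m_T/\sum_{t\le T}t^{-\gamma}$ lie in $[\frac12,1]$, and condition 2 follows.

For condition 4, let $\beta(B)=M^\ell\sup_x\bar P^\ell(x,B)$, with $\ell$ as in (7). Under any policy, $E[f(x_{t+1})\mid\mathcal H_t]\le M\bar Pf(x_t)$ for $f\ge0$. Thus $P(x_{t+\ell}\in B\mid\mathcal H_t)\le\beta(B)$.

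Take any deterministic increasing sequence of times, and split it into $\ell$ subsequences with gaps at least $\ell$. The strong law for bounded martingale differences, applied to each, shows that the upper limiting frequency of $B$ along these times is almost surely at most $\beta(B)$. In particular, under (7) the trajectory of every policy is regular.

Now condition on the entire chain $(I_t)$, which was drawn in advance. The agent then follows an ordinary policy, and the storing times and their successors are deterministic. So the upper limits of $\lambda_T(B)$, $\sigma_T(B)$ and $\rho_T(B)$ are almost surely at most $\beta(B)$. Condition 4 follows from (7), and (A.9) holds.

Put $g_t=J^*(x_t)-Q^*(x_t,a_t)$. Then
$$0\le g_t\le2e_{m_{t-1},b_t}(x_t)+HI_t.$$
Since $m_T/T\to0$, the first assertion follows from (A.9).

Finally, the variables $\xi'_t=r_t+\alpha J^*(x_{t+1})-Q^*(x_t,a_t)$ are bounded martingale differences, and telescoping gives
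$$J^*(x_t)-\sum_{i\ge0}\alpha^ir_{t+i}=\sum_{i\ge0}\alpha^i(g_{t+i}-\xi'_{t+i}).$$
For each $i$, the average of $g_{t+i}-\xi'_{t+i}$ over $t\le T$ tends to zero almost surely. Dominated convergence in $i$ gives the second assertion. ■
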